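# Bounding the size of minimal answers in disjunctive deductive databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the minimal disjunctive answers to a query have bounded size when the rules are fixed and the (definite) facts vary. For positive frontier-guarded rules without constants, and queries that are unions of conjunctive queries, this problem is shown to be decidable and 2NEXPTIME-complete. The bound, when it exists, is at most fourfold exponential, and this height is attained. For positive monadic rules we prove a dichotomy: either minimal answers are bounded in size and polynomial in number, or they reach linear size and exponential number. In the second case, if the query may be restricted to some of its instances and others may be declared false, minimal answers encode the simple paths of an arbitrary graph. Deciding whether a partial answer extends to a minimal one is then NP-hard. Boundedness becomes undecidable if guardedness is dropped or stratified negation is added.

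## Introduction

In a disjunctive deductive database, an answer to a query $q(\bar x)$ is an implied disjunction $q(\bar a_1)\vee\dots\vee q(\bar a_k)$, and only the minimal answers are of interest. Johnson [Jo03] constructs these in the propositional case by extending partial answers. In discussing the first order level [Jo03, Section 8.4], he identifies answer size as an obstacle to earlier methods. A search through disjunctions of length $1,2,3,\dots$ needs a stopping rule, and a length that yields no new minimal answer does not supply one.

Sometimes the rules themselves supply one. Under
$$Edge(x,y)\to Q(x)\vee Q(y),\qquad Q(x)\wedge Next(x,y)\to Q(y)$$
every minimal answer to $Q(x)$ has at most two disjuncts, whatever the facts. Under
$$Start(x)\to Go(x),\quad Go(x)\wedge Next(x,y)\to Q(x)\vee Go(y),\quad Go(x)\wedge End(x)\to Q(x)$$
a path with $k$ nodes gives a minimal answer with $k$ disjuncts. We call a query *bounded* if it behaves as in the first example. This is exactly the condition for the number of minimal answers to be polynomial in the number of facts (Proposition 1.3).

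The purpose of this paper is to decide boundedness, and to describe what happens when it fails. Programs are positive and constant-free unless stated otherwise, and queries are unions of conjunctive queries. We write $\exp_4(n)=2^{2^{2^{2^n}}}$.

**Theorem A.** *Boundedness is 2NEXPTIME-complete for frontier-guarded programs, and is already hard for monadic programs. The minimal answers to a bounded query have size at most $\exp_4(p(n))$, where $n$ is the size of the frontier-guarded program and the query, and $p$ is a polynomial. There are frontier-guarded programs of size polynomial in $n$ with a bounded query that has a minimal answer of size at least $\exp_4(n-1)$.*

**Theorem B.** *For a monadic program, every query satisfies exactly one of the following.*

**(a)** *It is bounded, and its minimal answers can be listed using polynomially many entailment tests.*

**(b)** *For every $n$, some database with $O(n)$ facts has at least $2^n$ minimal answers of size at least $n$. Moreover, for answers relative to a set of permitted instances and a set of false instances (Definition 1.2), it is NP-hard to decide whether a given set extends to a minimal answer, NP-hard to decide whether a minimal answer larger than a given size exists, and #P-hard to count minimal answers.*

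**Theorem C.** *Boundedness is undecidable for arbitrary positive programs, and for monadic programs with stratified negation.*

The extension test in Theorem B(b) is the step on which the method of [Jo03] rests. The theorem shows that unbounded answers alone make this step hard for relative answers, even when entailment is easy.

Monadic and frontier-guarded programs are the classes that arise in ontology-mediated querying [Bi14]. The closest problem previously studied for them is first order rewritability, which is 2NEXPTIME-complete for both [BL16, FKL19, BPR23]. It is a special case of our problem (Lemma 6.1), but the two properties differ: the first example above is bounded and is not first order rewritable. For constraint satisfaction over a finite domain, our notion of boundedness amounts to *absorption*, which Barto and Bulín [BB17] proved decidable. We use their theorem and a criterion of Barto and Kazda [BK16]. Our reduction to a finite domain follows the Ramsey-theoretic strategy that Barsukov, Pinsker and Rydval [BPR23] apply to rewritability.

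Theorem B is in the spirit of the dichotomies between first order definability and LOGSPACE-hardness in [LT09, DW26]. Here, however, each arc of a graph must be controlled by exactly one disjunct, so that minimality is preserved. A fixed Datalog program whose minimal supports are simple paths is given in [TS26]. Theorem B shows that such an encoding is present in every unbounded monadic query.

Sections 1 and 2 restate the problem in terms of countermodels and their types, and Section 3 recalls the finite domain case. Section 4 proves the upper bounds of Theorem A, and Section 5 proves Theorem B. Sections 6 and 7 contain the lower bounds and Theorem C. Open questions are listed in Section 8.

## §1. Minimal answers and countermodels

In this section we fix terminology, and express the failure of an answer in terms of forbidden patterns.

**1.1 Notation.** A *program* $\Pi$ is a finite set of rules
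$$A_1\wedge\dots\wedge A_h\to B_1\vee\dots\vee B_k\qquad(h,k\ge1).$$
The arguments of all atoms are variables, and each variable of the head occurs in the body. Predicates occurring in heads are *intensional*, and the others are *extensional*. $\Pi$ is *frontier-guarded* iff for each head atom of a rule, some body atom contains all its variables. It is *monadic* iff all intensional predicates are unary. Monadic programs are thus frontier-guarded.

A *fact* is a ground extensional atom, and a *database* is a finite set of facts. A *query* $q(\bar x)$ is a finite disjunction of formulae $\exists\bar y\,\phi(\bar x,\bar y)$, where $\bar x$ is non-empty and $\phi$ is a conjunction of atoms containing all of $\bar x$.

Predicates have positive arity. A nullary intensional $P$ abbreviates $P(x)$ in a head, with $x$ a variable of the body, and $P(z)$ in a body, with $z$ new.

**1.2 Definition.** A finite set $\mathcal A$ of tuples of constants is an *answer* for the database $D$ iff $\bigvee_{\bar a\in\mathcal A}q(\bar a)$ holds in every minimal model of $\Pi\cup D$. Since $q$ is positive, we may equally say every model. An answer is *minimal* iff no proper subset is an answer. Let $\mu(\Pi,q)$ be the supremum of the sizes of minimal answers over all $D$, or $0$ if there are none. The query is *bounded* iff $\mu(\Pi,q)$ is finite.

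Given disjoint finite sets of tuples $\mathcal H$ and $\mathcal Z$, a *relative answer* is a set $\mathcal A\subseteq\mathcal H$ such that $\mathcal A\cup\mathcal Z$ is an answer.

The set $\mathcal H$ restricts the query as in [Jo03, Section 6], and $\mathcal Z$ lists instances known to be false. Minimal relative answers also have size at most $\mu(\Pi,q)$. If disjunctive facts are admitted, and they have $j$ minimal models, then the bound becomes $j\cdot\mu(\Pi,q)$, since each of those models is a database.

**1.3 Proposition.** *A query is bounded iff its number of minimal answers is at most polynomial in $|D|$.*

**Proof.** ($\to$). Minimal answers use only constants of $D$.

($\leftarrow$). Homomorphisms of databases map answers to answers, because models can be pulled back. Let $\mathcal A$ be a minimal answer for $D$ that mentions $e$ constants. Form $D[t]$ by replacing each constant with $t$ copies, and each fact with all its copies. Selecting one copy of each constant maps $\mathcal A$ to an answer for $D[t]$. This answer is minimal, as we see by projecting back to $D$. Thus $D[t]$ has at least $t^e$ minimal answers of size $|\mathcal A|$. It has at most $t^r|D|$ facts, where $r$ is the largest arity. For an unbounded query, $e$ can be arbitrarily large. ∎

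From here to the end of Section 5, $\Pi$ is frontier-guarded.

**1.4 Definitions.** Introduce a predicate $\overline P$ for each intensional $P$, and a predicate $No$ with the arity of $q$. Ground $No$-atoms are called *denials*. A *structure* is a finite domain with a set of ground atoms over it. An *input* is a structure containing only facts and denials.

**(a)** The *patterns* are the conjunctions $A_1\wedge\dots\wedge A_h\wedge\overline{B_1}\wedge\dots\wedge\overline{B_k}$, one for each rule, and $\phi(\bar x,\bar y)\wedge No(\bar x)$, one for each disjunct of $q$. Let $m$ bound both the arities and the number of variables in a pattern.

**(b)** A structure is *sound* iff no pattern is satisfied in it.

**(c)** A structure is *complete* iff it contains $P(\bar b)$ or $\overline P(\bar b)$ whenever $P$ is intensional and the entries of $\bar b$ all occur in one of its facts.

**(d)** A *countermodel* is a sound and complete structure. An input is *consistent* iff it is contained in a countermodel.

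If $h$ maps a finite set into a countermodel, then the atoms whose images lie in that countermodel again form a countermodel. Hence an input that maps homomorphically to a countermodel is consistent.

**1.5 Lemma.** *$\mathcal A$ is an answer for $D$ iff $D\cup\{No(\bar a)\mid\bar a\in\mathcal A\}$ is inconsistent.*

**Proof.** Suppose a minimal model falsifies every $q(\bar a)$ with $\bar a\in\mathcal A$. Adding the denials, and $\overline P(\bar b)$ for each false intensional atom $P(\bar b)$, gives a countermodel.

Conversely, let $M$ be a countermodel containing the input. Let $M_0$ consist of $D$ and those intensional atoms of $M$ whose arguments all occur in one fact of $D$. If the body of a rule holds in $M_0$, then the arguments of each head atom occur in one fact of $D$. By soundness some head atom $B$ has $\overline B\notin M$, whence $B\in M_0$ by completeness. So $M_0$ is a model, and by soundness it falsifies each $q(\bar a)$. ∎

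## §2. Types

Countermodels can be glued together provided that they agree about the parts of patterns which they contain. The device is standard in the study of forbidden patterns (see [HN19, BKS20]).

**2.1 Definition.** A *piece* in the variables $z_1,\dots,z_\ell$ is either an atom in these variables, or a formula obtained from a pattern by deleting some atoms, replacing some variables by $z_i$'s, and quantifying the rest existentially. If $\bar a$ is a tuple of $\ell\ge0$ distinct elements of $M$, its *type* consists of its length and the set of pieces true of it in $M$.

There are finitely many types of each length. The type of a tuple determines those of its subtuples, and the type of the empty tuple determines whether $M$ is sound.

**2.2 Lemma.** *Let $M_1,M_2$ be countermodels whose domains meet in $X$. Suppose that every tuple of at most $m$ distinct elements of $X$, including the empty tuple, has the same type in both. Then $M_1\cup M_2$ is a countermodel, in which each tuple from $M_i$ keeps its type.*

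**Proof.** Suppose an assignment $g$ satisfies a piece in the union, with the free variables sent into $M_1$. Let $\psi$ consist of the atoms whose images are not in $M_1$. These images are in $M_2$, so any variable of $\psi$ sent into $M_1$ is sent into $X$. Let $\bar a$ list the values of such variables.

With its other variables quantified, $\psi$ is a piece true of $\bar a$ in $M_2$, and hence in $M_1$. Those other variables are quantified in the original piece, and occur in no atom outside $\psi$. We may therefore reassign them so that the whole piece holds in $M_1$. Thus types are kept, and the union is sound. It is complete because each fact lies in $M_1$ or $M_2$. ∎

## §3. Finite templates

We now state the finite domain results, in a form that allows constraints to be relaxed.

**3.1 Definitions.** A *template* $\mathbb A$ is a finite set $A$ with finitely many pairs $R\subseteq R^\circ$ of relations on $A$. The pair is *hard* if $R=R^\circ$. We write $\|\mathbb A\|$ for the size of an explicit listing of $\mathbb A$.

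**(a)** An *instance* $J$ is a finite set of constraints $R(\bar v)$ or $R^\circ(\bar v)$. To *relax* $R(\bar v)$ is to replace it by $R^\circ(\bar v)$. For $U\subseteq J$, the instance $J[U]$ results from relaxing all constraints outside $U$.

**(b)** The *width* of $\mathbb A$ is the least $k\le\infty$ such that every unsatisfiable $J$ has an unsatisfiable $J[U]$ with $|U|\le k$.

**(c)** A *polymorphism* is an operation on $A$ preserving every $R$ and $R^\circ$. It is *tolerant* iff it maps tuples $r_1,\dots,r_K\in R^\circ$ into $R$ whenever at most one of them lies outside $R$.

**(d)** A *Jónsson chain* is a sequence of idempotent ternary polymorphisms with $d_i(R,R^\circ,R)\subseteq R$ for all $i$ and $R$, and with
$$d_1(x,x,y)=x,\qquad d_i(x,y,y)=d_{i+1}(x,x,y),\qquad d_n(x,y,y)=y.\tag{1}$$

A template is a *core* iff all its endomorphisms are automorphisms. Every template retracts onto a core, which has the same satisfiable instances and hence the same width.

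**3.2 Lemma** (cf. [BK16, Proposition 16]). *$\mathbb A$ has a tolerant polymorphism of arity $K$ iff its width is less than $K$.*

**Proof.** ($\to$). Let $U$ be minimal with $J[U]$ unsatisfiable. If $U$ had distinct members $u_1,\dots,u_K$, then applying the operation to solutions of the instances $J[U-\{u_i\}]$ would solve $J[U]$.

($\leftarrow$). Take the instance with variables $A^K$ whose constraints express tolerance. Each constraint that is not already relaxed is violated by at most one projection $A^K\to A$, and relaxed constraints are violated by none. So $J[U]$ is satisfiable whenever $|U|<K$, whence $J$ is satisfiable. ∎

**3.3 Theorem.** *Let $\mathbb B$ be a finite structure with relations of arity at most two, one of which is a non-empty unary relation $B$. The following are equivalent.*

**(i)** *Some idempotent polymorphism maps into $B$ every tuple with at most one entry outside $B$.*

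**(ii)** *There are idempotent ternary polymorphisms satisfying (1), with $d_i(b,x,b')\in B$ for all $b,b'\in B$ and all $x$.*

**(iii)** *For all elements $a,c,x$ and all $b,b'\in B$, there is a directed path from $a$ to $c$ along edges $(e(a,a,c),e(a,c,c))$, where $e$ ranges over the idempotent ternary polymorphisms with $e(b,x,b')\in B$.*

*When these hold, the operation in (i) can be chosen with arity $2^{2^{O(|\mathbb B|)}}$.*

The equivalence of (i) and (ii), with the arity bound, is from [BB17]. The equivalence of (ii) and (iii) is from [BK16].

**3.4 Corollary.** *A core has finite width iff it has a Jónsson chain. The width of any template, if finite, is at most $2^{2^{O(\|\mathbb A\|)}}$. Deciding whether it is finite is in NP.*

**Proof.** Given $\mathbb A$, let the domain of $\mathbb B$ be the disjoint union of $A$ and the sets $R^\circ$. Its relations are these sorts, the graphs of the coordinate maps $R^\circ\to A$, and the union $B$ of $A$ and the sets $R$. An idempotent polymorphism of $\mathbb B$ is an idempotent polymorphism of $\mathbb A$ acting coordinatewise on each sort. On tuples that mix sorts it is arbitrary, subject to preserving $B$.

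Condition (i) then says that $\mathbb A$ has an idempotent tolerant polymorphism: on a mixed tuple, return an argument in $B$ if there is one. Condition (ii) says that $\mathbb A$ has a Jónsson chain: on a mixed triple $(x,y,z)$ return $z$, except that $d_1$ returns $x$ when $x=y$.

In a core, composing with an automorphism makes a tolerant polymorphism idempotent. The first two claims now follow from Lemma 3.2. For the third, guess a retract of $\mathbb A$, together with polymorphisms witnessing (iii) for that retract. A successful guess implies finite width, and if the width is finite then the core provides one. ∎

## §4. Frontier-guarded programs

In this section we construct a finite template whose width is exactly $\mu(\Pi,q)$. The difficulty is that the template has instances which correspond to no database. Ramsey's theorem for structures is used to show that these do not increase the width.

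**4.1 Definition.** The domain of $\mathbb T$ is the set of types of length at most $m$ that occur in countermodels. For each length $\ell$ it has the following relations.

- Hard: the set of types of length $\ell$, and the graph of each map that deletes one position from such a type.
- Hard: for each extensional atom in $z_1,\dots,z_\ell$, the set of types of length $\ell$ containing it.
- For each $No$-atom in $z_1,\dots,z_\ell$, the pair $R\subseteq R^\circ$, where $R^\circ$ is the set of types of length $\ell$, and $R$ is the set of those containing the atom.

There are exponentially many pieces, so $\|\mathbb T\|$ is doubly exponential. If a type occurs in a countermodel, then it also occurs in the substructure induced by the tuple and one witness for each true piece. That substructure has exponential size. Thus $\mathbb T$ can be computed in doubly exponential time by exhaustive search.

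**4.2 Lemma.** *$\mu(\Pi,q)$ is at most the width of $\mathbb T$.*

**Proof.** Order the domain of an input $E$. Let $J(E)$ have one variable for each increasing tuple of length at most $m$, with the corresponding length and deletion constraints. For each atom of $E$, require that it belong to the type of the tuple listing its arguments. Relaxing a constraint either has no effect or amounts to deleting a denial. By Lemma 1.5 it suffices to show that $J(E)$ is satisfiable iff $E$ is consistent.

The types in a countermodel containing $E$ solve $J(E)$. Conversely, given a solution, let $M$ consist of all atoms recorded in the assigned types. By the deletion constraints, any set of at most $m$ elements induces in $M$ a copy of an induced substructure of a countermodel. A failure of soundness or completeness involves at most $m$ elements. So $M$ is a countermodel containing $E$. ∎

For the converse we need some terminology from structural Ramsey theory.

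A structure is *irreducible* iff any two distinct elements occur together in an atom. A *homomorphism-embedding* is a homomorphism that is an embedding on each irreducible substructure. A *tree amalgam* of copies of $\mathbf B$ is either a copy of $\mathbf B$, or a union of two tree amalgams that agree on their intersection, where the intersection lies within an irreducible substructure of each.

The next theorem is the sparsening theorem of Hubička and Nešetřil [HN19] (see also [HK26, Appendix A]), applied to the ordered Ramsey structure given by [NR77].

**4.3 Theorem** [NR77, HN19]. *Let $\mathbf A,\mathbf B$ be finite relational structures, linearly ordered by a relation $<$, and let $n\ge1$. There is a finite structure $\mathbf C$ such that:*

**(a)** *for every 2-colouring of the copies of $\mathbf A$ in $\mathbf C$, some copy of $\mathbf B$ is monochromatic;*

**(b)** *$\mathbf C$ has a homomorphism-embedding to a linearly ordered structure;*

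**(c)** *every substructure of $\mathbf C$ with at most $n$ elements has a homomorphism-embedding to a tree amalgam of copies of $\mathbf B$.*

Call an increasing map between ordered countermodels *faithful* iff it preserves all types of length at most $m$.

**4.4 Lemma.** *For each ordered countermodel $M$ and each $c$, there is an ordered countermodel $M'$ with the following property. Whenever the increasing tuples of length at most $m$ in $M'$ are coloured with $c$ colours, there is a faithful map $M\to M'$ on whose image the colour of a tuple depends only on its type.*

**Proof.** Faithful maps compose, so by iteration it suffices to treat two colours and one type $t$ of positive length. Let $\mathbf B$ be $M$ with its order, and with relations $U_s$ labelling the increasing tuples of each type $s$ of length $1,\dots,m$. The increasing tuples of type $t$ all induce the same structure $\mathbf A$. Take $\mathbf C$ from Theorem 4.3 with $n=2m$.

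Every tree amalgam of copies of $\mathbf B$ is a countermodel in which labels give the true types, and the empty tuple has its type in $M$. This follows by induction from Lemma 2.2. Indeed, the intersection at each step lies in a copy of $\mathbf B$ on each side, so its increasing tuples of length at most $m$ carry labels, and the two sides agree on these labels.

By (c), $\mathbf C$ is sound. It is complete because the elements of a fact form an irreducible substructure, which embeds in a tree amalgam. Again by (c), any piece true in $\mathbf C$ of a tuple labelled $U_s$ belongs to $s$, and likewise for the empty tuple. Thus every embedding of $\mathbf B$ in $\mathbf C$ preserves types.

By (b), $<$ extends to a linear order on $\mathbf C$. Let $M'$ be $\mathbf C$ with this order and without the labels, and apply (a). ∎

**4.5 Theorem.** *$\mu(\Pi,q)$ equals the width of $\mathbb T$.*

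**Proof.** Let $K>\mu(\Pi,q)$ be an integer. By Lemmas 3.2 and 4.2, it suffices to construct a tolerant polymorphism $f$ of arity $K$.

Fix types $\nu_1,\dots,\nu_K\in\mathbb T$ of the empty tuple. Let $M_i$ be a disjoint union of countermodels, one realising each type in $\mathbb T$ that extends $\nu_i$. Order it so that the realising tuples are increasing. By Lemma 2.2, $M_i$ is a countermodel and these tuples keep their types.

Choose $M'_1,\dots,M'_K$ in turn by Lemma 4.4. For $M'_i$, use as colours the functions
$$I_1\times\dots\times I_{i-1}\times\mathbb T^{K-i}\longrightarrow\mathbb T\cup\{*\},$$
where $I_j$ is the set of increasing tuples of length at most $m$ in $M'_j$.

Define an input $E$ on $M'_1\times\dots\times M'_K$. It contains a fact iff that fact holds in every coordinate. It contains a denial iff that denial fails in at most one coordinate. If we keep fewer than $K$ denials, then some projection is a homomorphism to a countermodel. So no set of at most $\mu(\Pi,q)$ denials is inconsistent with the facts. By Lemma 1.5, $E$ is contained in a countermodel $M$.

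Tuples $\bar a_1\in I_1,\dots,\bar a_K\in I_K$ of a common length form the coordinates of one tuple in $E$. Let $\chi(\bar a_1,\dots,\bar a_K)$ be its type in $M$, and put $\chi=*$ when the lengths differ.

Colour each $\bar a_K$ by the function that $\chi$ induces on the other arguments. Lemma 4.4 gives a faithful copy of $M_K$ on which $\chi$ depends on $\bar a_K$ only through its type. Repeat this for $\bar a_{K-1},\dots,\bar a_1$. We obtain faithful copies of all the $M_i$ on which $\chi$ depends only on the types $t_1,\dots,t_K$ of its arguments. For $t_i$ of a common length, with $t_i$ extending $\nu_i$, call this value $f(t_1,\dots,t_K)$.

Do this for every choice of $\nu_1,\dots,\nu_K$, and define $f$ arbitrarily on types of unequal lengths. Then $f$ preserves lengths. It commutes with deletions, since subtuples remain in the chosen copies. The two clauses defining $E$ give preservation of the extensional relations and tolerance for the $No$-relations. ∎

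**4.6 Corollary.** *For frontier-guarded programs, boundedness is in 2NEXPTIME. If $\mu(\Pi,q)$ is finite, then it is at most $\exp_4$ of a polynomial in the size of $(\Pi,q)$.*

**Proof.** Apply Corollary 3.4 to $\mathbb T$. ∎

## §5. Monadic programs

Throughout this section $\Pi$ is monadic and $q$ is unbounded. We show that the second example of the Introduction is typical.

**5.1 Theorem.** *Given a digraph $H$ with distinct vertices $s,t$, one can construct in polynomial time a database $D$ and sets $\mathcal H,\mathcal Z$, with $O(|H|)$ facts and tuples in all, such that:*

**(a)** *$\mathcal H$ has one tuple for each arc, and no two of these tuples share a constant;*

**(b)** *the minimal relative answers are exactly the arc sets of the simple paths from $s$ to $t$.*

*Depending only on $\Pi$ and $q$, either the paths are directed, or the directions of arcs are ignored.*

The proof first finds a repeatable gadget, then isolates one denial within it, and finally turns that denial into an arc.

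**5.2 Connected patterns.** We may assume that all patterns are connected, as follows (cf. [Bi14, BKS20]).

Choosing one connected component of each pattern gives a new set of patterns, and hence a class $\mathcal C_\sigma$ of consistent inputs. Each such class is closed under disjoint unions, and the original class $\mathcal C$ is the union of the $\mathcal C_\sigma$. Discard classes until none of those remaining is covered by the others.

Some remaining $\mathcal C_\sigma$ is unbounded, meaning that it has non-members which need arbitrarily many of their denials in order to remain non-members. Otherwise, taking a bounded set of denials for each class would bound $\mu(\Pi,q)$. Choose $E_\sigma\in\mathcal C_\sigma$ belonging to no other remaining class. The disjoint union of $E$ and $E_\sigma$ lies in $\mathcal C$ iff $E\in\mathcal C_\sigma$.

It therefore suffices to work with the patterns of $\mathcal C_\sigma$, and at the end to add $E_\sigma$, putting its denials into $\mathcal Z$. Section 2 applies unchanged to these patterns.

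**5.3 Gadgets.** A *gadget* $\Gamma$ is an input with a list of *ports*, which are pairwise disjoint tuples of distinct elements. Its relation $[\Gamma]$ consists of the lists of types taken by the ports in countermodels containing $\Gamma$.

A *network* is a constraint satisfaction instance whose relations are given by gadgets. Its *realisation* is the input with a tuple of new elements for each variable, and a copy of the gadget for each constraint, attached along its ports.

We write $\Gamma\Gamma'$ for the result of identifying the last port of $\Gamma$ with the first port of $\Gamma'$. By Lemma 2.2, $[\Gamma\Gamma']$ is the composition of $[\Gamma]$ and $[\Gamma']$.

**5.4 Lemma.** *If the realisation of a network is consistent, then the network is satisfiable. The converse holds in each of the following cases:*

**(i)** *the incidence multigraph of the network has no cycle of length at most $2m$;*

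**(ii)** *in each gadget, distinct ports are at distance greater than $m$ (elements being adjacent when they share an atom).*

**Proof.** Take a countermodel containing the realisation, and assign to each variable the type of its tuple. A gadget maps homomorphically to this countermodel. Adding the elements of the gadget as duplicates of their images gives a countermodel containing the gadget, with the required port types. This proves the first claim.

For the converse, take a solution. For each constraint choose a countermodel that contains its gadget and has the assigned port types. Add its unary intensional and barred atoms to the corresponding copy of the gadget. The resulting structure $M$ is complete.

Perform the same construction over the universal cover of the incidence multigraph. The result is sound, by repeated use of Lemma 2.2 along a tree. So it suffices to show that a match of a pattern in $M$ would lift to this cover.

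Assign each atom of the match to a gadget copy that supplies it. This maps the variable–atom incidence graph of the pattern into the incidence multigraph of the network. The map lifts if every cycle is sent to a contractible closed walk. A cycle has at most $m$ variables and $m$ atoms, which settles case (i). A non-contractible closed walk must enter some gadget by one port and leave by another, which is impossible in case (ii). ∎

We use the same notation for gluing instances along distinguished tuples of variables. We write $G^\circ$ for $G$ with all constraints relaxed.

**5.5 Lemma.** *A template of infinite width has instances $S,G,T$, where $G$ has two disjoint ports and $S,T$ have one each, such that $SG^nT$ is unsatisfiable for all $n\ge1$, and $SG^iG^\circ G^jT$ is satisfiable for all $i,j\ge0$.*

**Proof.** We may assume that the template is a core, with domain $A$. Suppose that $\pi$ maps a set of variables onto $A$, and that these variables carry every constraint satisfied by $\pi$. Then every solution has the form $\alpha\pi$ with $\alpha$ an automorphism. Indeed, the solution induces an automorphism on each transversal of $\pi$, and two permutations cannot differ at exactly one point.

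Let $S$ and $T$ have variables $A^2$, which also form their ports. Give them all constraints satisfied by the first and the second projection respectively.

Let $G$ have variables $A^3$, with each $(x,x,x)$ present in two copies. If the three coordinate rows of a tuple of variables lie in $R^\circ$, impose $R^\circ$ on it. If in addition the first and third rows lie in $R$, impose $R$. At the position $(x,y)\in A^2$, the first port has $(x,x,y)$ and the second has $(x,y,y)$. When $x=y$ they use different copies, so the ports are disjoint.

To solve $SG^iG^\circ G^jT$, use the first projection before $G^\circ$, the second on $G^\circ$, and the last projection after it.

Now suppose that $SG^nT$ has a solution. By the first paragraph, the two copies of each diagonal triple receive the same value, so each copy of $G$ defines a ternary polymorphism $d_i$. Moreover $d_1(x,x,y)=\alpha(x)$ and $d_n(x,y,y)=\alpha'(y)$ for automorphisms $\alpha,\alpha'$, and $d_i(x,y,y)=d_{i+1}(x,x,y)$. Putting $x=y$ shows that $\alpha=\alpha'$, and that the operations $\alpha^{-1}d_i$ are idempotent. They form a Jónsson chain, contradicting Corollary 3.4. ∎

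For a gadget $\Gamma$, let $\Gamma^\circ$ be $\Gamma$ without its denials.

**5.6 Lemma.** *There are gadgets $\hat S,\hat G,\hat T$ such that $\hat S\hat G^n\hat T$ is inconsistent for all $n\ge1$, and $\hat S\hat G^i\hat G^\circ\hat G^j\hat T$ is consistent for all $i,j\ge0$.*

**Proof.** Regard each input $F$ with at most $m$ elements as a gadget in which every element is a port. Let $\mathbb A$ be the template on the types of single elements, with the pairs $[F]\subseteq[F^\circ]$.

We claim that $\mathbb A$ has infinite width. For an input $E$, let $J$ impose $[F]$ on each induced substructure $F$ with at most $m$ elements. If $J$ has a solution, add to $E$ the unary intensional and barred atoms recorded by the assigned types. Any $m$ or fewer elements then form a structure contained in a countermodel, so the result is a countermodel. This is where we need $\Pi$ to be monadic.

Now suppose that the width is $k<\infty$ and that $E$ is inconsistent. Then some $J[U]$ with $|U|\le k$ is unsatisfiable. Keep only the denials occurring in the constraints of $U$. The resulting input is still inconsistent, since otherwise its types would solve $J[U]$. It has at most $km^m$ denials. This contradicts unboundedness, and proves the claim.

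Take $S,G,T$ from Lemma 5.5. Let $J_0$ be their union with all the ports identified, keeping all constraints distinct. We apply the usual sparse covering construction (cf. [FV98]). For large $s$ there is an instance $J_1$ with variables $(v,i)$, $i\le s$, whose constraints lie over those of $J_0$, such that:

- its incidence multigraph has no cycle of length at most $2m$;
- for each constraint on $(v_1,\dots,v_r)$, and all sets $I_1,\dots,I_r$ of at least $s/|A|$ indices, some constraint over it has its indices in $I_1\times\dots\times I_r$.

To obtain it, choose about $s^{1+1/(2m)}$ random lifts of each constraint. By the Chernoff and union bounds, with high probability every such box receives more than $s$ of them. The expected number of short cycles is $O(\sqrt s)$, and we delete one constraint from each.

Separating the ports again gives instances $S_1,G_1,T_1$. The chain $S_1G_1^nT_1$ is unsatisfiable: otherwise, giving each variable the commonest value among its $s$ copies would solve $SG^nT$. The chains $S_1G_1^iG_1^\circ G_1^jT_1$ are satisfiable, by pulling back solutions.

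The incidence multigraph of each chain maps locally injectively to that of $J_1$, so it has no cycle of length at most $2m$. Let $\hat S,\hat G,\hat T$ be the realisations of $S_1,G_1,T_1$, and apply Lemma 5.4(i). ∎

**5.7 Lemma.** *There is a finite structure $\mathbb X=(X;\beta,\gamma,X_S,X_T)$, with reflexive binary relations $\beta\subseteq\gamma$ and unary relations $X_S,X_T$, such that:*

**(a)** *there is a directed $\gamma$-path from $X_S$ to $X_T$, but no directed $\beta$-path;*

**(b)** *each instance over $\mathbb X$ can be translated into an input of linear size, which is consistent iff the instance is satisfiable;*

**(c)** *replacing a $\beta$-constraint by $\gamma$ deletes exactly one denial from this input, and the denials for different constraints share no constant.*

**Proof.** Choose $n>m$ such that $e=[\hat G]^n$ satisfies $e\circ e=e$. Let $\hat G$ have $p$ denials, and let $\hat G_j$ be $\hat G$ without the first $j$ of them. Put
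$$\Gamma_j=\hat G^{\,n}\,\hat G_j\,\hat G^{\,2n-1}\qquad(0\le j\le p).$$
The ports of $\Gamma_j$ are at distance greater than $m$. Consecutive $\Gamma_j$ differ in at most one denial, which contains no port element. Also $[\Gamma_0]=e$ and $e\circ[\Gamma_p]\circ e=[\Gamma_p]$.

Let $X=\{x\mid(x,x)\in e\}$, $X_S=X\cap[\hat S\Gamma_0]$ and $X_T=X\cap[\Gamma_0\hat T]$. By Lemma 5.6, no $e$-path leads from $X_S$ to $X_T$.

On the other hand, $\hat S\Gamma_0\Gamma_p\Gamma_0\hat T$ is consistent. As $e$ is a finite idempotent relation, each pair $(u,v)\in e$ has some $x\in X$ with $(u,x),(x,v)\in e$. Applying this to the two copies of $\Gamma_0$ gives a $[\Gamma_p]$-edge from $X_S$ to $X_T$.

Let $j\ge1$ be least such that a $[\Gamma_j]$-path within $X$ leads from $X_S$ to $X_T$. Let $\beta$ and $\gamma$ be the restrictions of $[\Gamma_{j-1}]$ and $[\Gamma_j]$ to $X$. This gives (a).

Translate the four relations by $\Gamma_{j-1}$, $\Gamma_j$, $\hat S\Gamma_0$ and $\Gamma_0\hat T$, and attach a $\Gamma_0$-loop to every variable. Then (b) follows from Lemma 5.4(ii), and (c) is immediate. ∎

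**Proof of Theorem 5.1.** Replace $\mathbb X$ by its core. This preserves reflexivity and all parts of Lemma 5.7. Include in our instance one copy of $\mathbb X$, with all the constraints that hold in it. Any solution restricts to an automorphism of this copy, so we may treat its variables as constants.

Let $\preceq$ be the transitive closure of $\beta$, and let $\rho={\preceq}\circ\gamma\circ{\preceq}$. By reflexivity, both relations are defined by paths of constraints. A *switch* from $x$ to $y$ is a $\beta$-path with $|X|$ edges on each side of one distinguished edge. It is *on* if this edge is $\beta$, and *off* if it is $\gamma$. It defines $x\preceq y$ when on, and $x\mathrel\rho y$ when off.

Call $(x,y)$ *bad* iff $x\mathrel\rho y$ and $x\not\preceq y$. Bad pairs exist by Lemma 5.7(a). Consider the intersections of sets of the forms $\{z\mid x\mathrel\rho z\}$ and $\{z\mid z\mathrel\rho y\}$, including $X$ itself. Let $Y$ be minimal among those containing a bad pair. Using constants, we can confine a variable to $Y$. From now on all elements lie in $Y$. By minimality,
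$$\text{if }(x,y)\text{ is bad, then }x\mathrel\rho z\text{ and }z\mathrel\rho y\text{ for all }z\in Y.\tag{2}$$

We shall find a set $U\subseteq Y$, elements $a\in U$ and $c\notin U$, and a *link* from $x$ to $y$ containing one switch. When off, the link will allow all four pairs from $\{a,c\}$. When on, it will be of one of two kinds.

- *Directed:* it allows $(a,a),(c,c),(c,a)$, and forces $x\in U\Rightarrow y\in U$.
- *Undirected:* it allows $(a,a),(c,c)$, and forces $x\in U\Leftrightarrow y\in U$.

*Case 1: some bad pair $(a,c)$ has $c\preceq a$.* The switch itself is a directed link, with $U=\{z\mid a\preceq z\}$.

Suppose that Case 1 fails. Then the first entry $x$ of any bad pair is $\preceq$-minimal. For if $z\preceq x$ and $x\not\preceq z$, then $(x,z)$ is bad by (2), which is Case 1.

Fix a bad pair $(a,c)$ and put $U=\{z\mid a\preceq z\preceq a\}$. If $a\preceq z$, then $(z,c)$ is bad by (2), so $z$ is minimal and $z\in U$. Since $a$ is also minimal, no element of $U$ is comparable with an element outside $U$.

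*Case 2: $c\mathrel\rho a$.* The switch itself is an undirected link.

*Case 3: otherwise.* We claim that $x\mathrel\rho y$ and $y\in U$ imply $x\in U$. If not, then $(x,y)$ is bad, so $c\mathrel\rho y$ by (2). As $y\preceq a$, this gives $c\mathrel\rho a$, a contradiction.

Let the link consist of a switch from $x'$ to $y'$, together with $x'\mathrel\rho x$ and $y\mathrel\rho y'$, where $x',y'$ are confined to $Y$. When on, it forces
$$x\in U\Rightarrow x'\in U\Rightarrow y'\in U\Rightarrow y\in U.$$
It allows $(a,a)$ and $(c,a)$ by taking $x'=y'=a$, and $(c,c)$ by taking $x'=y'=c$. When off, it also allows $(a,c)$, with $x'=a$ and $y'=c$. So the link is directed.

Now give each vertex of $H$ a variable confined to $Y$, identify $s$ with $a$ and $t$ with $c$, and place a link on each arc. Read paths as directed or undirected according to the kind of link.

If the arcs that are on contain a path from $s$ to $t$, the instance is unsatisfiable, since $a\in U$ and $c\notin U$. Otherwise it is satisfied by assigning $a$ to the vertices reachable from $s$ along such arcs, and $c$ to the rest.

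Translate the instance with every switch on, using Lemma 5.7. Let $D$ be its facts, $\mathcal H$ the tuples denied by the distinguished edges, and $\mathcal Z$ the other denied tuples. By Lemma 1.5, a subset of $\mathcal H$ is a relative answer iff it contains a path from $s$ to $t$. ∎

**5.8 Proof of Theorem B.** A bounded query has polynomially many candidate answers, which gives (a). By Proposition 1.3, (a) and (b) are exclusive. Suppose then that the query is unbounded.

Take $H$ to be a path with $n$ arcs. Then $\mathcal H\cup\mathcal Z$ is an answer, and any minimal answer within it contains all of $\mathcal H$. This minimal answer has at least $n$ tuples and mentions at least $n$ constants. The database $D[2]$ of Proposition 1.3 has $O(n)$ facts, and at least $2^n$ minimal answers of that size.

By Theorem 5.1, asking for a minimal relative answer above a given size is as hard as the longest path problem. Counting minimal relative answers is as hard as counting simple paths from $s$ to $t$, which is #P-hard [Va79]. Both hold for directed and for undirected graphs.

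For the extension problem, take a digraph with vertices $s,t$. Replace each vertex $v$ by an arc $v^-v^+$, and each arc $uv$ by $u^+v^-$. Consider a simple path from $s^-$ to $t^+$ that contains every arc $v^-v^+$. It must alternate between the two kinds of arc, beginning with $s^-s^+$, and so it follows all arcs forwards even if directions are ignored. Thus the set of arcs $v^-v^+$ extends to a minimal relative answer iff the original digraph has a Hamiltonian path from $s$ to $t$. ∎

## §6. Lower bounds

In this section we complete the proof of Theorem A, and prove the first part of Theorem C.

For a program with a nullary predicate $Goal$, let $\kappa(\Pi)$ be the supremum of the sizes of the inclusion-minimal databases $D$ with $\Pi\cup D\models Goal$. It is finite iff $Goal$ is equivalent to a union of conjunctive queries. By [Ro08], this holds iff $Goal$ is first order rewritable.

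**6.1 Lemma.** *From $\Pi$ one can construct in polynomial time a program $\Pi'$ with $\mu(\Pi',Q(x))=\kappa(\Pi)$. If $\Pi$ is monadic or frontier-guarded, then so is $\Pi'$.*

**Proof.** Give each extensional predicate an extra argument, called the *identifier*. Replace each extensional body atom $R(\bar x)$ by $R(\bar x,u)\wedge On(u)$, with $u$ new. For each extensional $R$, add
$$R(\bar x,u)\to On(u)\vee Q(u),\qquad Goal\wedge R(\bar x,u)\to Q(u).$$

A set $\mathcal A$ of identifiers is an answer iff the facts with identifiers in $\mathcal A$ imply $Goal$ under $\Pi$. If they do, then a model falsifying $Q$ on $\mathcal A$ would satisfy $On$ on $\mathcal A$, hence $Goal$, and hence $Q$ on $\mathcal A$. If they do not, take a model of those facts without $Goal$, and make $On$ true on $\mathcal A$ and $Q$ true on the other identifiers.

Hence $\mu\le\kappa$, and using distinct identifiers gives equality. ∎

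**6.2 Corollary.** *Boundedness is 2NEXPTIME-hard for monadic programs, and undecidable for arbitrary positive programs.*

**Proof.** First order rewritability is 2NEXPTIME-hard for Boolean monadic disjunctive programs [BL16, FKL19]. Equivalence of a Datalog query to a union of conjunctive queries is undecidable [Ga93]. Such a query is made Boolean by marking its output positions with new unary predicates. Now apply Lemma 6.1. ∎

For the size of the bound we use a binary counter. The relations below are adapted from those of Zhuk [Zh14] and of Barto and Draganov [BD19].

**6.3 Lemma.** *Let $\mathbb C_N$ have domain $\{0,\dots,N\}$ and the pair $\{1,\dots,N\}\subseteq\{0,\dots,N\}$. Let its hard relations be $\{0\}$ and $S_1,\dots,S_N$, where $S_i(x,y,y')$ holds iff*
$$x=y=y'>i,\quad\text{or}\quad x<i,\ \ y,y'\in\{0,i\}\ \text{ and }\ (x,y,y')\ne(0,i,i).$$
*Then $\mathbb C_N$ has width $2^{2^N-1}$.*

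**Proof.** Take a full binary tree of depth $2^N-1$. Constrain the root to be $0$ and the leaves to be non-zero. Relate each node at depth $j-1$ to its children by $S_{i(j)}$, where $i(j)$ is the position of the lowest 1 in the binary expansion of $j$ (counting from 1). A zero node has a zero child, so the instance is unsatisfiable.

Now relax the constraint on one leaf, and put $0$ along the path to it. A node at depth $j$ that has just left the path receives $i(j)$. Below a non-zero value $v$ at depth $j-1$, both children receive $\max(v,i(j))$. Inductively, a non-zero value at depth $j$ is the position of a 1 in $j$. Bit $i(j)$ of $j-1$ is 0, so $v\ne i(j)$, and all the remaining constraints hold. Thus all $2^{2^N-1}$ leaf constraints are needed.

For the upper bound, put $\lambda_r=2^{2^{r-1}}$, so that $\lambda_r=2\lambda_1\cdots\lambda_{r-1}$. Let $K=\lambda_1\cdots\lambda_N+1=2^{2^N-1}+1$. For a $K$-tuple $z$, let $\#_rz$ count its entries that are at most $r$. Say that $r\ge1$ *qualifies* iff $\#_rz>\lambda_r\,\#_{r-1}z$. Let $f(z)$ be the largest qualifying $r$, or $0$ if there is none.

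Clearly $f$ preserves $\{0\}$. If $f(z)=0$, then $K\le(K-1)\,\#_0z$, so $z$ has at least two zeros. By Lemma 3.2 it remains to show that $f$ preserves $S_i$.

Let $x,y,y'$ be the columns of $K$ triples from $S_i$. For $r\ge i$, the three columns have the same count $\#_r$. So if some $r>i$ qualifies in one of them, the three values of $f$ are equal and exceed $i$.

Otherwise $f(x)<i$ and $f(y),f(y')\in\{0,i\}$, because only values that occur in a column can qualify. Suppose that $f(x)=0$. One of the other columns, say $y$, has $\#_0y\ge\#_0x/2$. Then
$$\#_iy=\#_{i-1}x\le\lambda_1\cdots\lambda_{i-1}\,\#_0x\le\lambda_i\,\#_0y=\lambda_i\,\#_{i-1}y,$$
whence $f(y)=0$. ∎

**6.4 Theorem.** *For each $n\ge1$ there is a frontier-guarded program of size polynomial in $n$, with an atomic query $q$, for which $\exp_4(n-1)\le\mu(\Pi,q)<\infty$.*

**Proof.** Let $N=2^{2^n}-1$, so that elements of $\mathbb C_N$ are strings of $2^n$ bits. Every predicate other than the nullary $Fail$ has two further arguments $o,l$, which we suppress. Within a rule these are always the same two variables. Bit positions are $n$-tuples $\bar p$ over $\{o,l\}$. The extensional predicates are $S(w,x,y,y')$, $Root(x)$, $Index_0(w,\bar p)$ and $Index_1(w,\bar p)$. The rules are as follows.

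**(i)** An $S$-fact or $Root$-fact with $o=l$ implies $Fail$.

**(ii)** Each of $x,y,y'$ in an $S$-fact, and $x$ in a $Root$-fact, satisfies $Pos(\cdot,o,\dots,o)$. A further $n$ rules each change one position of a $Pos$-atom from $o$ to $l$. Also
$$Pos(x,\bar p)\to Bit_0(x,\bar p)\vee Bit_1(x,\bar p).$$

**(iii)** A fixed finite automaton reads the bits of $i,x,y,y'$ in parallel, and accepts iff $i\ge1$ and $S_i(x,y,y')$ fails. It exists because this condition is a Boolean combination of comparisons. Simulate it by predicates $Run_s(w,x,y,y',\bar p)$, one for each state $s$, started by each $S$-fact at $\bar p=(o,\dots,o)$. The bits of $i$ are read from the $Index$-facts of $w$. The successor of a position is given by the $n$ schemes
$$(p_1,\dots,p_{j-1},o,l,\dots,l)\mapsto(p_1,\dots,p_{j-1},l,o,\dots,o).$$
Acceptance at the last position implies $Fail$.

**(iv)** In the same way, derive $Q(x)$ if $Bit_0(x,\bar p)$ holds at every position. Finally,
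$$Root(x)\wedge Bit_1(x,\bar p)\to Fail,\qquad Fail\wedge Pos(x,\bar p)\to Q(x).$$

All these rules are frontier-guarded. Let $q$ be $Q(x,o,l)$.

If rule (i) fires, then minimal answers are singletons. Otherwise the database describes an instance of $\mathbb C_N$ whose variables are triples $(x,o,l)$. A $Root$-fact imposes $\{0\}$. A fact $S(w,x,y,y')$ imposes $S_i$ for every $i\ge1$ all of whose bits are supplied by $Index$-facts of $w$.

A non-empty set of variables is then an answer iff the instance is unsatisfiable when these variables are required to be non-zero. Every instance can be described in this way. By Lemma 6.3 and its proof, $\mu(\Pi,q)=2^{2^N-1}\ge\exp_4(n-1)$. ∎

Theorem A follows from Corollary 4.6, Corollary 6.2 and Theorem 6.4.

## §7. Stratified negation

The databases of [Jo03] may contain negation. Here we allow stratified negation in rule bodies, and define answers by the perfect models.

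**7.1 Theorem.** *Boundedness is undecidable for monadic programs with stratified negation.*

**Proof.** It is undecidable whether a finite set of tiles admits a doubly periodic tiling [GK72]. Given such a set, take the rules
$$\begin{aligned}
&Dom(x)\to Red(x)\vee Blue(x),\\
&H(x,y)\wedge V(x,z)\wedge Dom(y)\wedge Dom(z)\wedge Tile_t(x)\to Full(x)\quad\text{for each tile }t,\\
&H(x,y)\wedge V(y,w)\wedge V(x,z)\wedge H(z,w')\wedge Red(w)\wedge Blue(w')\to Bad(x),\\
&Dom(x)\wedge\neg Full(x)\to Bad(x),\qquad Bad(x)\wedge Dom(y)\to Bad(y).
\end{aligned}$$
Add rules deriving $Bad(x)$ when $x$ and an $H$-successor or $V$-successor carry incompatible tiles. Finally add the second program of the Introduction, with its first rule replaced by
$$Dom(y)\wedge\neg Bad(y)\wedge Start(x)\to Go(x).$$
This program is stratified and monadic.

If there is a periodic tiling, take a tiled torus together with a path of $k$ nodes. No perfect model contains a $Bad$-atom, so $Q(x)$ has a minimal answer of size $k$.

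Conversely, suppose that some database has an answer. Then $Dom$ is non-empty, and no colouring of $Dom$ yields a $Bad$-atom, for otherwise some perfect model would contain no $Q$-atom. So each $x\in Dom$ has a tile and successors $h(x),v(x)\in Dom$.

We have $v(h(x))=h(v(x))$, since otherwise these elements could be coloured $Red$ and $Blue$. The tiles at $h^iv^j(x)$ therefore tile a quadrant. As $Dom$ is finite, this tiling is eventually periodic in both directions. Thus the query is unbounded iff a periodic tiling exists. ∎

Theorem C follows from Corollary 6.2 and Theorem 7.1.

## §8. Conclusions and open questions

For positive frontier-guarded programs, the existence of a stopping rule for the search by answer size can be decided from the rules alone. For monadic programs, the absence of such a rule has a single cause: the query can express the paths of a graph. The following questions remain.

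**1.** Does Theorem B extend to frontier-guarded programs? We have not proved this. The Ramsey argument of Section 4 gives no linear control over the size of the databases involved, so slower unbounded growth is not excluded.

**2.** Theorem 6.4 uses intensional predicates of growing arity. Is the fourfold exponential bound also attained by monadic programs?

**3.** The hardness results of Theorem B(b) concern relative answers. Do they hold for every unbounded monadic query when $\mathcal Z$ is empty?

**4.** Simple paths can be listed with polynomial delay, so Theorem B does not preclude efficient generation. For which unbounded queries can the minimal answers be listed in time polynomial in the input and the output?
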